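\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oP}{o_{\rm P}(1)}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\sa}{\mathsf a}
\newcommand{\sha}{\hat{\mathsf a}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gaussian Mixtures and Generalised Linear Models:\\ A Short Proof of the Precise Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

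\begin{abstract}
Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborov\'a determined the high-dimensional law of a linear classifier trained, with a convex loss and a convex penalty, on a mixture of $K$ Gaussians with general means and covariances. Their proof rests on the state evolution of a matrix-valued, non-separable, spatially coupled message-passing iteration. We give a short proof that uses only Gaussian integration by parts, Gaussian concentration and finite-dimensional convex analysis. It has two steps: a) an elementary proof of the asymptotic Gordon inequality for matrix variables, in which a lemma of a few lines replaces Panchenko's synchronization theorem; b) the observation that a near-minimiser with the wrong law would produce a second solution of the self-consistent equations. No strong convexity, smoothness or growth condition is imposed on the loss.
\end{abstract}

\section{Introduction}

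For convex estimators with a single weight vector, exact asymptotics on Gaussian data follow quickly from Gordon's min-max inequality \cite{Gordon,Stojnic,TOH}. Multi-class problems are harder. The unknown is a matrix, the overlap between two candidates is a matrix too, and its skew-symmetric part spoils the sign on which Gordon's argument depends. The general result for Gaussian mixtures, Theorem~1 of Loureiro et al.~\cite{L}, was therefore obtained by approximate message passing (AMP).

In this manuscript we show that the skew-symmetric part is negligible for an elementary reason, and we deduce that theorem.

\paragraph{Model definition} We observe $n$ independent samples. Sample $\nu$ belongs to cluster $k(\nu)\in[K]$, equal to $k$ with probability $\rho_k>0$, and its input is $x^\nu\sim\mathcal N(\mu_{k(\nu)},\Sigma_{k(\nu)})$ in $\R^d$. The estimator $(W^\star,b^\star)$ minimises
\begin{equation}\label{eq:erm}
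\mathcal R(W,b)=\sum_{\nu=1}^n\ell_{k(\nu)}\Big(\frac{Wx^\nu}{\sqrt d}+b\Big)+r(W),\qquad W\in\R^{L\times d},\ b\in\R^L .
\end{equation}
Here $\ell_k$ is the loss for the label of cluster $k$, and the regularisation strength is included in $r$. One-hot encoding corresponds to $L=K$. We write $Z^\star\in\R^{L\times n}$ for the matrix with columns $W^\star x^\nu/\sqrt d+b^\star$.

\medskip
Our \textbf{main contributions} are as follows.
\begin{description}[wide=0pt,noitemsep]
\item[(C1)] In Appendix~\ref{app:gordon} we show, by integration by parts, that any Gibbs measure in a strong Gaussian external field has nearly symmetric overlaps. The matrix Gordon inequality follows in about a page.
\item[(C2)] In Appendix~\ref{app:near} we show that uniqueness of the fixed point of the self-consistent equations is enough to locate all near-minimisers. This replaces the curvature estimates usually needed at that stage.
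\item[(C3)] In Appendix~\ref{app:end} we obtain the theorem of \cite{L} for all proper closed convex losses and penalties. Its hypotheses of strict convexity and coercivity are not needed, and the $\ell_1$ penalty requires no separate treatment.
\end{description}

\paragraph{Relation to previous work} The proof in \cite{L} designs a spatially coupled AMP iteration, imports its state evolution from \cite{GB}, and then studies its convergence. We use none of these steps. For $L=1$, Gordon's inequality was adapted to class-dependent covariances in \cite{ABGVH}. For matrix variables, a single Gaussian design and smooth losses, there is a Kac--Rice approach \cite{AMS}.

The closest work is that of Bosch \cite{Bosch}, who proved the asymptotic matrix Gordon inequality on sets of fixed Gram matrix. Theorem~\ref{th:gordon} below is a version of Theorem~6.2 of that paper with several blocks. The soft-max interpolation (compare \cite{Chatterjee}) and the splitting of its derivative into symmetric and skew parts also appear there. Bosch removes the skew part by perturbing the Gibbs measure, establishing Ghirlanda--Guerra identities, and invoking Panchenko's synchronization theorem \cite{Panchenko}, which rests on ultrametricity. Our Lemma~\ref{lem:skew} replaces this whole chain.

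Ghane, Malik and Hassibi \cite{GMH} prove a matrix min-max theorem for the optimal values of convex--concave problems, and apply it to $\ell_1$-penalised least squares on a Gaussian mixture. Their statement about optimisers assumes a stability property of the auxiliary problem, and that perturbing by the test function with either sign preserves convexity. Both \cite{Bosch} and \cite{GMH} also describe a companion paper of Bosch that treats strongly convex--concave problems by interpolation. These results do not directly reach arbitrary pseudo-Lipschitz observables of a risk that is merely convex.

We borrow three further ideas. Applying a one-sided comparison to the set of atypical candidates is standard \cite{TOH,MM}. Identity~\eqref{eq:iso} is the classical isometry for the Skorokhod integral \cite{Nualart}, known in statistics as the second-order Stein formula \cite{BZ}. The matrix $M$ in Appendix~\ref{app:near} is the optimal transport map between two Gaussian laws \cite{OP}. To our knowledge, Lemma~\ref{lem:skew} and the argument of Lemma~\ref{lem:near} are new.

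\section{Technical results}\label{sec:main}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product. A \emph{parameter} is a collection
\[
\theta=\big(b,(Q_k,m_k,V_k,\hat Q_k,\hat m_k,\hat V_k)_{k\in[K]}\big)
\]
of vectors $b,m_k,\hat m_k\in\R^L$ and symmetric positive definite $L\times L$ matrices $Q_k,V_k,\hat Q_k,\hat V_k$. Let $\Xi_k\in\R^{L\times d}$ and $\xi_k\in\R^L$ be independent with standard normal entries, put $\omega_k=m_k+b+Q_k^{1/2}\xi_k$, and define the proximals
\begin{align*}
G&=\argmin_W\Big\{r(W)+\sum_k\Big[\tfrac12\tr(\hat V_kW\Sigma_kW^\top)-\sqrt d\,\hat m_k^\top W\mu_k-\ip{\hat Q_k^{1/2}\Xi_k}{W\Sigma_k^{1/2}}\Big]\Big\},\\
h_k&=\argmin_z\Big\{\ell_k(z)+\tfrac12(z-\omega_k)^\top V_k^{-1}(z-\omega_k)\Big\},\qquad f_k=V_k^{-1}(h_k-\omega_k).
\end{align*}
The self-consistent equations are
\begin{equation}\label{eq:sp}
\begin{cases}
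Q_k=\frac1d\,\E[G\Sigma_kG^\top]\\[2pt]
m_k=\frac1{\sqrt d}\,\E[G\mu_k]\\[2pt]
V_k=\frac1d\,\E[G\Sigma_k^{1/2}\Xi_k^\top]\,\hat Q_k^{-1/2}
\end{cases}\qquad
\begin{cases}
\hat Q_k=\alpha\rho_k\,\E[f_kf_k^\top]\\[2pt]
\hat m_k=\alpha\rho_k\,\E[f_k]\\[2pt]
\hat V_k=-\alpha\rho_k\,\E[f_k\xi_k^\top]\,Q_k^{-1/2}
\end{cases}\qquad
\sum_k\hat m_k=0 .
\end{equation}
We make the following assumptions, with constants independent of $d$.
\begin{description}[wide=0pt,noitemsep]
\item[(A1)] The $\ell_k$ and $r$ are proper closed convex functions, possibly taking the value $+\infty$. The $\ell_k$ do not depend on $d$.
\item[(A2)] The $\Sigma_k\succeq0$ have bounded spectral norms. For some $c>0$, either $\sum_k\Sigma_k\succeq cI_d$, or $r-c|\cdot|^2$ is convex and minimal at $0$.
\item[(A3)] The norms $|\mu_k|$ are bounded.
\item[(A4)] $K$, $L$ and the $\rho_k$ are fixed, and $n/d\to\alpha\in(0,\infty)$.
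\item[(A5)] There is a parameter $\theta$ that satisfies \eqref{eq:sp} in the limit $d\to\infty$, and no other parameter does so along any subsequence.
\end{description}
When the right-hand sides of \eqref{eq:sp} have limits, as they do in the proof of \cite{L}, (A5) says just that the limiting system has a unique solution. Random means and covariances are covered by conditioning on them.

A function $\phi$ is \emph{pseudo-Lipschitz of finite order} if, for some $C$ and $p$ independent of $d$,
\[
|\phi(X)-\phi(X')|\le C\Big(1+\frac{|X|+|X'|}{\sqrt d}\Big)^p\,\frac{|X-X'|}{\sqrt d}.
\]

\begin{theorem}[Law of the estimator; Theorem 1 of \cite{L}]\label{th:main}
Assume (A1)--(A5). Given the labels, let $H\in\R^{L\times n}$ have independent columns, the $\nu$th distributed as $h_{k(\nu)}$. With probability tending to one, \eqref{eq:erm} has a minimiser. For all pseudo-Lipschitz $\phi_1,\phi_2$ of finite order, uniformly over the minimisers,
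\[
\phi_1(W^\star)-\E_\Xi[\phi_1(G)]\xrightarrow{\ \rm P\ }0,\qquad
\phi_2(Z^\star)-\E_\xi[\phi_2(H)]\xrightarrow{\ \rm P\ }0,\qquad
b^\star\xrightarrow{\ \rm P\ }b .
\]
\end{theorem}

In particular $W^\star\mu_k/\sqrt d\to m_k$ and $W^\star\Sigma_kW^{\star\top}/d\to Q_k$, and these limits together with $b$ determine the generalisation error. The statement printed in \cite{L} contains a few slips and leaves uniformity in $d$ implicit. Appendix~\ref{app:remarks} lists the differences.

The probabilistic input is the next inequality. From now on, a symbol without its index $k$ denotes the whole $K$-tuple. Products, transposes and $\preceq$ act block by block, while traces and inner products are summed over $k$.

\begin{theorem}[Matrix Gordon inequality; cf.\ \cite{Bosch}]\label{th:gordon}
Fix $L\times L$ matrices $Q_k\succeq0$ and $\hat Q_k\succ0$. For each $d$, let $L\le d_k,n_k\le Cd$, let $\cS,\cT$ be nonempty sets, and let $\psi:\cS\times\cT\to\R$ have $\inf_\cS\sup_\cT\psi$ finite. Let $U_k:\cS\to\R^{L\times d_k}$ and $F_k:\cT\to\R^{L\times n_k}$ satisfy, uniformly,
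\[
U(x)U(x)^\top=Q+o(1),\qquad F(y)F(y)^\top\preceq(1+o(1))\,\hat Q .
\]
Let $A_k\in\R^{d_k\times n_k}$, $\zeta_k\in\R^{L\times n_k}$ and $\gamma_k\in\R^{L\times d_k}$ be independent, with independent centred Gaussian columns of covariances $I/d$, $Q_k/d$ and $\hat Q_k/d$ respectively. Then
\[
\E\inf_{x\in\cS}\sup_{y\in\cT}\big\{\psi-\ip{F(y)}{U(x)A}\big\}\ \ge\
\E\inf_{x\in\cS}\sup_{y\in\cT}\big\{\psi+\ip{F(y)}{\zeta}-\ip{U(x)}{\gamma}\big\}-o(1),
\]
and both random variables have variance $O(1/d)$.
\end{theorem}

\paragraph{Narrative of the proof} We interpolate between the two sides of Theorem~\ref{th:gordon}. The only term of the derivative without a sign involves the skew part of the overlap $U(x)U(x')^\top$. The interpolation already contains the external field $\gamma$, and this field alone makes that part small.

We then write \eqref{eq:erm} as a saddle-point problem and apply Theorem~\ref{th:gordon} to an arbitrary set of candidates. We never solve the auxiliary problem. Testing it with the predicted dual variable bounds the excess risk from below by two nonnegative terms. If both vanish at some candidate, the midpoint between that candidate and $G$ gives another solution of \eqref{eq:sp}, so by (A5) the candidate is close to $G$. The same argument for the dual problem gives the matching bound on the optimal value. One more application of Theorem~\ref{th:gordon} identifies $Z^\star$.

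\appendix
\part*{Appendix}
\section{Proof}

\subsection{Required background}

We use only the following textbook facts. Positive constants $C,c$ do not depend on $d$. The sign $\simeq$ denotes equality up to a term whose norm is $\oP$, and ``w.h.p.'' means with probability tending to one.

\paragraph{Gaussian concentration \cite{BLM,Vershynin}} For a standard normal vector $g$,
\[
\operatorname{Var}\phi(g)\le\E|\nabla\phi(g)|^2,\qquad \log\E e^{\phi(g)}\le\E\phi(g)+\tfrac12\operatorname{Lip}(\phi)^2 .
\]
The quantities $\|A_k\|_{\rm op}$, $|\zeta|$ and $|\gamma|$ of Theorem~\ref{th:gordon} are bounded in mean and w.h.p. Call $\phi$ \emph{regular} if $|\phi(u)-\phi(u')|\le C(1+|u|+|u'|)^p|u-u'|$. By the first inequality, regular functions of $(\gamma,\zeta)$ have variance $O(1/d)$. The same holds for regular functions of $(\gamma,\zeta,u)$ when $u$ is a $C$-Lipschitz function of $(\gamma,\zeta)$ that is bounded in probability, because $u(0,0)$ is then bounded.

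\paragraph{Gaussian integration by parts \cite{Nualart,Vershynin}} Stein's lemma $\E[g_i\phi(g)]=\E[\partial_i\phi(g)]$ holds for Lipschitz $\phi$. It also holds for smooth functions that, together with their derivatives, grow at most exponentially, and for these it has two standard consequences. If $X,X'$ are independent centred Gaussian vectors and $X_t=\sqrt t\,X+\sqrt{1-t}\,X'$, then
\begin{equation}\label{eq:interp}
\frac{\rm d}{{\rm d}t}\E\phi(X_t)=\tfrac12\ip{\operatorname{Cov}X-\operatorname{Cov}X'}{\E\nabla^2\phi(X_t)} .
\end{equation}
If $v=v(g)$ is a vector field with Jacobian $Dv$, then
\begin{equation}\label{eq:iso}
\E\big(\ip gv-\operatorname{div}v\big)^2=\E|v|^2+\E\tr\big[(Dv)^2\big].
\end{equation}

\paragraph{Convex analysis \cite{Rock}} Let $f$ be proper, closed and convex, with conjugate $f^*$. Then $f^{**}=f$, and $f(z)+f^*(s)\ge\ip sz$ with equality if and only if $s\in\partial f(z)$, or equivalently $z\in\partial f^*(s)$. The function $f$ is differentiable almost everywhere in the interior of its domain. If $f$ is $c$-strongly convex, the minimiser of $f-\ip s\cdot$ is $\nabla f^*(s)$, which is $1/c$-Lipschitz in $s$. Finally, if $f_1,f_2$ are proper, closed and convex with bounded domains and $B$ is bilinear, then $f_1(x)-f_2(y)+B(x,y)$ has a saddle point on $\dom f_1\times\dom f_2$.

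\subsection{Proof of Theorem \ref{th:gordon}}\label{app:gordon}

\begin{lemma}[Overlaps are nearly symmetric]\label{lem:skew}
Let $u_1,\dots,u_N$ be vectors in a Euclidean space, $g$ a standard normal vector in it, $c_1,\dots,c_N\in\R$ and $\beta\ge1$. Put
\[
\Lambda=\frac1\beta\log\sum_ie^{\beta(c_i+\ip g{u_i})},\qquad p_i=e^{\beta(c_i+\ip g{u_i}-\Lambda)} .
\]
For every skew-symmetric matrix $\Omega$,
\[
\E\Big[e^\Lambda\sum_{i,j}p_ip_j\ip{u_i}{\Omega u_j}^2\Big]\le\frac2\beta\,\max_i|\Omega u_i|^2\ \E e^\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\bar u$ and $S$ be the mean and covariance of the $u_i$ under the weights $p_i$, so that $\nabla\Lambda=\bar u$ and $\nabla^2\Lambda=\beta S$. Write $q(M)=\tr(\Omega M\Omega^\top M)$. The field $v=e^{\Lambda/2}\Omega\bar u$ has Jacobian $e^{\Lambda/2}\Omega(\beta S+\frac12\bar u\bar u^\top)$. The left side of \eqref{eq:iso} is nonnegative and $\Omega^\top=-\Omega$, so
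\[
\E\big[e^\Lambda\,q(\beta S+\tfrac12\bar u\bar u^\top)\big]\le\E\big[e^\Lambda|\Omega\bar u|^2\big].
\]
Since $\ip{\bar u}{\Omega\bar u}=0$, we have $q(sS+t\bar u\bar u^\top)=s^2q(S)+2st\,\ip{\Omega\bar u}{S\Omega\bar u}$, and both terms are nonnegative for $s,t\ge0$. Hence
\[
q(\beta S+\tfrac12\bar u\bar u^\top)\ge\frac\beta2\,q(S+\bar u\bar u^\top)=\frac\beta2\sum_{i,j}p_ip_j\ip{u_i}{\Omega u_j}^2 .\qedhere
\]
\end{proof}

We now prove Theorem~\ref{th:gordon}. Its two random variables are finite $C$-Lipschitz functions of $(A,\zeta,\gamma)$, which gives the variance bound.

\paragraph{Discretisation} Multiplying $U,\zeta$ on the left by $\hat Q^{1/2}$ and $F,\gamma$ by $\hat Q^{-1/2}$, we may assume $\hat Q=I$. Changing $U$ and $F$ uniformly by $o(1)$ changes both sides by $o(1)$. We may therefore rescale $F$ so that $\|F_k\|_{\rm op}\le1$. We may also write $U_k=(U_kU_k^\top)^{1/2}O_k$ with $O_kO_k^\top=I$, replace the first factor by $Q_k^{1/2}$, and round $O_k$ to a $1/d$-net of such matrices. Now $U$ takes values $U^1,\dots,U^N$, with $U^iU^{i\top}=Q$ and $\log N=O(d\log d)$. Put
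\[
g_i(Y)=-\inf_{x:\,U(x)=U^i}\ \sup_{y\in\cT}\big\{\sqrt d\,\psi(x,y)-\ip{F(y)}Y\big\},
\]
and discard any $i$ for which $g_i\equiv-\infty$. After multiplying $A,\gamma$ by $\sqrt d$ and $\zeta$ by $-\sqrt d$, the claim becomes
\begin{equation}\label{eq:finite}
\E\max_ig_i(U^iA)\le\E\max_i\big\{g_i(\zeta)+\ip{U^i}\gamma\big\}+o(\sqrt d).
\end{equation}
Each $g_i$ is $1$-Lipschitz in each block for the nuclear norm. By mollifying, we may assume that it is also smooth with bounded derivatives. The blocks of its gradient then have spectral norm at most $1$.

\paragraph{Interpolation} For $t\in[0,1]$ and $\beta\ge1$ let
\[
Y_i=\sqrt t\,U^iA+\sqrt{1-t}\,\zeta,\qquad \eta_i=g_i(Y_i)+\sqrt{1-t}\,\ip{U^i}\gamma,\qquad \Lambda_t=\frac1\beta\log\sum_ie^{\beta\eta_i},
\]
and put $p_i=e^{\beta(\eta_i-\Lambda_t)}$ and $F^i=\nabla g_i(Y_i)$. We apply \eqref{eq:interp} to $e^{\Lambda_t}$. The Hessians of the $g_i$ drop out, because $U^iA$ and $\zeta$ have the same law. What remains is the second derivative in $\eta_i,\eta_j$, namely $e^{\Lambda_t}(\beta\delta_{ij}p_i-(\beta-1)p_ip_j)$, multiplied by
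\[
\ip{F^iF^{j\top}}{U^iU^{j\top}-Q}-\ip{U^i}{U^j}=\Gamma_{ij}-\tr Q,\qquad
\Gamma_{ij}:=\ip{I-F^iF^{j\top}}{Q-U^iU^{j\top}} .
\]
Since $\Gamma_{ii}=0$, we get
\begin{equation}\label{eq:deriv}
\frac{\rm d}{{\rm d}t}\E e^{\Lambda_t}=-\frac12\,\E\Big[e^{\Lambda_t}\Big(\tr Q+(\beta-1)\sum_{i,j}p_ip_j\Gamma_{ij}\Big)\Big].
\end{equation}
Both factors of $\Gamma_{ij}$ have positive semidefinite symmetric parts. For the first this is because $\|F^i_k\|_{\rm op}\le1$, and for the second the symmetric part is $\frac12(U^i-U^j)(U^i-U^j)^\top$. Only the skew parts can contribute negatively, so
\[
-\Gamma_{ij}\le C\,|U^iU^{j\top}-U^jU^{i\top}| .
\]
Each of the $KL^2$ entries on the right has the form $\ip{U^i}{\Omega U^j}$, for a fixed skew-symmetric operator $\Omega$ of norm at most $1$. Apply Lemma~\ref{lem:skew} conditionally on $(A,\zeta)$, with $g=\gamma$, $c_i=g_i(Y_i)$ and $u_i=\sqrt{1-t}\,U^i$. It gives
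\[
\E\Big[e^{\Lambda_t}\sum_{i,j}p_ip_j\,|U^iU^{j\top}-U^jU^{i\top}|^2\Big]\le\frac C{\beta(1-t)}\,\E e^{\Lambda_t}.
\]
By Cauchy--Schwarz and \eqref{eq:deriv}, $\frac{\rm d}{{\rm d}t}\log\E e^{\Lambda_t}\le C\sqrt{\beta/(1-t)}$. We integrate, using Jensen's inequality at $t=1$ and Gaussian concentration at $t=0$:
\[
\E\Lambda_1\le\log\E e^{\Lambda_1}\le\log\E e^{\Lambda_0}+C\sqrt\beta\le\E\Lambda_0+C+C\sqrt\beta .
\]
Finally, $0\le\Lambda_t-\max_i\eta_i\le\beta^{-1}\log N$. The choice $\beta=d^{2/3}$ proves \eqref{eq:finite} with error $O(d^{1/3}\log d)$.\qed

\subsection{Reformulation of the problem}\label{app:reform}

We condition on the labels, so that cluster $k$ has $n_k$ samples with $n_k/d\to\alpha\rho_k$. Its data matrix is $\mu_k\mathbf 1^\top+\sqrt d\,\Sigma_k^{1/2}A_k$, with $A_k$ as in Theorem~\ref{th:gordon} and $d_k=d$.

\paragraph{The saddle-point problem} The primal variable is $x=(w,w_0)$, where $w=W/\sqrt d$ and $w_0$ is the bias. The dual variable is $y=(y_k)_k$ with $y_k\in\R^{L\times n_k}$. Define
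\begin{align*}
U(x)&=(w\Sigma_k^{1/2})_k,&\sa(x)&=\big(w_0,(w\mu_k)_k\big),&R(x)&=\tfrac1d\,r(\sqrt d\,w),\\
F(y)&=y,&\sha(y)&=(y_k\mathbf 1/\sqrt d)_k,&\hat R(y)&=\tfrac1d\textstyle\sum_{k,\nu}\ell_k^*(-\sqrt d\,y_{k,\nu}),
\end{align*}
where $y_{k,\nu}$ is the $\nu$th column of $y_k$. The four linear maps have bounded norms. We group the vectors in a parameter as $a=(b,(m_k)_k)$ and $\hat a=(\hat m_k)_k$, and pair them by $[a,\hat a]=\sum_k\ip{b+m_k}{\hat m_k}$. The matrix of outputs divided by $\sqrt d$ has blocks $z_k(x)=(w\mu_k+w_0)\mathbf 1^\top/\sqrt d+U_k(x)A_k$. Since $\ell_k^{**}=\ell_k$, we have $\mathcal R/d=\sup_y\cL(x,y)$, where
\[
\cL(x,y)=R(x)-\hat R(y)-\ip y{z(x)}=R(x)-\hat R(y)-[\sa(x),\sha(y)]-\ip{F(y)}{U(x)A}.
\]

\paragraph{The decoupled problems} Given any parameter $\theta$, take fields $\gamma,\zeta$ as in Theorem~\ref{th:gordon}. Let $x_\theta$ and $y_\theta$ minimise
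\begin{align*}
\cE_\theta(x)&=R(x)-[\sa(x),\hat a]+\tfrac12\ip{U(x)}{\hat VU(x)}-\ip{U(x)}\gamma+\pi(\sa(x)-a),\\
\hat\cE_\theta(y)&=\hat R(y)+[a,\sha(y)]+\tfrac12\ip{F(y)}{VF(y)}-\ip{F(y)}\zeta+\hat\pi(\sha(y)-\hat a).
\end{align*}
Here $\pi(\sa(x)-a)=\frac12|w_0-b|^2$ pins the bias, and $\hat\pi=0$ is written only for symmetry. By (A2), both functions are strongly convex uniformly in $d$. Thus $x_\theta$ and $y_\theta$ are $C$-Lipschitz in $\gamma$ and $\zeta$.

Writing $\gamma_k=\hat Q_k^{1/2}\Xi_k/\sqrt d$, we find $x_\theta=(G/\sqrt d,\ b+\sum_k\hat m_k)$. Writing $\omega_{k,\nu}=m_k+b-\sqrt d\,\zeta_{k,\nu}$, we find that a column $f$ of $\sqrt d\,y_\theta$ solves $-f\in\partial\ell_k(\omega_{k,\nu}+V_kf)$, so it equals $f_k$ evaluated at $\omega_{k,\nu}$. Consequently $\theta$ satisfies \eqref{eq:sp} in the limit along a subsequence if and only if, along that subsequence,
\begin{equation}\label{eq:fp}
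\begin{aligned}
U(x_\theta)U(x_\theta)^\top&\simeq Q,&\qquad U(x_\theta)\gamma^\top&\simeq V\hat Q,&\qquad\sa(x_\theta)&\simeq a,\\
F(y_\theta)F(y_\theta)^\top&\simeq\hat Q,&F(y_\theta)\zeta^\top&\simeq\hat VQ,&\sha(y_\theta)&\simeq\hat a .
\end{aligned}
\end{equation}
Indeed, \eqref{eq:sp} states these relations for the expectations, and the left sides concentrate as soon as $x_\theta$ and $y_\theta$ are bounded in probability. For $y_\theta$ boundedness is clear. For $x_\theta$ it follows from the relation for $Q$ in the first case of (A2), and from comparison with $w=0$ in the second.

From now on $\theta$ is the parameter of (A5), and we write $x^\circ=x_\theta$, $y^\circ=y_\theta$, $U^\circ=U(x^\circ)$ and $F^\circ=F(y^\circ)$. The $\pi$ and $\hat\pi$ terms vanish at these points. Linearising the quadratic terms shows that $x^\circ$ and $y^\circ$ also minimise the convex functions
\[
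J(x)=R(x)-[\sa(x),\hat a]-\ip{U(x)}{\gamma-\hat VU^\circ},\qquad
\hat J(y)=\hat R(y)+[a,\sha(y)]-\ip{F(y)}{\zeta-VF^\circ}.
\]
The predicted optimal value is
\[
\Phi=R(x^\circ)-\hat R(y^\circ)-[a,\hat a]+\ip{F^\circ}\zeta-\ip{U^\circ}\gamma,\qquad\Phi_d=\E\Phi .
\]
The minima of $\cE_\theta$ and $\hat\cE_\theta$ are regular functions of the fields, because their gradients are $-U^\circ$ and $-F^\circ$. Hence $R(x^\circ)$ and $\hat R(y^\circ)$ are regular too, and $\Phi\simeq\Phi_d$.

\paragraph{Symmetry} Exchange
\[
(x,R,U,\sa,\pi,a,Q,V,\gamma)\ \longleftrightarrow\ (y,\hat R,F,\sha,\hat\pi,\hat a,\hat Q,\hat V,\zeta),
\]
replace $A$ by $-A^\top$, and change the sign of the pairing. This swaps $\cE_\theta$ with $\hat\cE_\theta$, preserves \eqref{eq:fp}, and turns $\cL,\Phi$ into $-\cL,-\Phi$. The next subsection uses only properties shared by the two sides, so it also applies to the dual problem.

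\subsection{Finding the near-minimisers}\label{app:near}

Fix a radius $\tau\ge2+\sup_d(\E|x^\circ|+\E|y^\circ|)$. Let $\cX=\{x\in\dom R:|x|\le\tau\}$ and $\cY=\{y\in\dom\hat R:|y|\le\tau\}$. For nonempty $\cS\subset\cX$ put
\[
P(\cS)=\inf_{x\in\cS}\sup_{y\in\cY}\cL(x,y).
\]
This is a finite $C$-Lipschitz function of $A$, so its variance is $O(1/d)$.

\begin{lemma}\label{lem:near}
Let $\cS=\cS_d\subset\cX$ be nonempty and deterministic, with $\E P(\cS)\le\Phi_d+o(1)$ along a subsequence. Then, along a further subsequence, $\E P(\cS)=\Phi_d+o(1)$ and $\dist(x^\circ,\cS)\simeq0$.
\end{lemma}

\begin{proof}
Cut $\cS$ into $O(\sqrt d)$ pieces $\cS^j$, on each of which $U(x)U(x)^\top$ and $\sa(x)$ vary by $o(1)$. The variances of the $P(\cS^j)$ sum to $o(1)$, so $\E P(\cS)=\min_j\E P(\cS^j)+o(1)$. Replacing $\cS$ by the best piece and passing to a subsequence, we may assume that
\[
U(x)U(x)^\top\to Q',\qquad\sa(x)\to a'\qquad\text{uniformly on }\cS .
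\]
Put $\Pi=\hat VQ\hat V$, $M=\Pi^{-1/2}(\Pi^{1/2}Q'\Pi^{1/2})^{1/2}\Pi^{-1/2}\succeq0$ and $T=M\hat V$. Then $TQT^\top=M\Pi M=Q'$. Define
\[
\hat J'(y)=\hat R(y)+[a',\sha(y)]-\ip{F(y)}{T(\zeta-VF^\circ)} .
\]

\emph{Step 1: a lower bound.} Let $y'\in\dom\hat R$ be a $C$-Lipschitz function of $\zeta$ that is bounded in probability. We claim that, along a subsequence, for all small $\varepsilon\ge0$ and with $c,C$ independent of $\varepsilon$,
\begin{equation}\label{eq:master}
\E P(\cS)-\Phi_d\ge\inf_{x\in\cS}\Big\{J(x)-J(x^\circ)+c\,|U(x)-TU^\circ|^2\Big\}+\varepsilon\big(\hat J'(y^\circ)-\hat J'(y')\big)-C\varepsilon^2-\oP .
\end{equation}
Let $\Delta=F(y')-F^\circ$. By concentration, along a subsequence the Gram matrix of the $2L$ rows of $(F_k^\circ,\Delta_k)$ has a deterministic limit. Extend $\gamma$ to a Gaussian pair $(\gamma,\gamma')$, independent of $\zeta$, whose independent columns in block $k$ have $1/d$ times this limit as covariance. For small $\varepsilon$, the point $y_\varepsilon=y^\circ+\varepsilon(y'-y^\circ)$ lies in $\cY$ w.h.p., and $F(y_\varepsilon)F(y_\varepsilon)^\top\simeq\hat Q_\varepsilon\succ0$, where $\hat Q_\varepsilon/d$ is the column covariance of $\gamma+\varepsilon\gamma'$.

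Apply Theorem~\ref{th:gordon} with the fields $T\zeta$ and $\gamma+\varepsilon\gamma'$ and with $\cT=\{y\in\cY:F(y)F(y)^\top\preceq(1+\delta_d)\hat Q_\varepsilon\}$, where $\delta_d\to0$ so slowly that $y_\varepsilon\in\cT$ w.h.p. Keeping only $y=y_\varepsilon$ on the right gives $\E P(\cS)\ge\inf_\cS\Theta_\varepsilon-\oP$, where
\[
\Theta_\varepsilon(x)=R(x)-\hat R(y_\varepsilon)-[a',\sha(y_\varepsilon)]+\ip{F(y_\varepsilon)}{T\zeta}-\ip{U(x)}{\gamma+\varepsilon\gamma'} .
\]

Consider first $\varepsilon=0$, and write $U=U(x)$. By \eqref{eq:fp}, $\ip{F^\circ}\zeta\simeq\ip{U^\circ}{\hat VU^\circ}$ and $\ip{F^\circ}{T\zeta}\simeq\tr(M\Pi)$. Hence, uniformly on $\cS$,
\[
\Theta_0(x)-\Phi\simeq J(x)-J(x^\circ)+\tr(M\Pi)-\ip U{\hat VU^\circ}.
\]
Let $N\succ0$ be the inverse of $M$ on its range and the identity on its kernel. Then $MNM=M$, and $NMU-U\to0$ because $UU^\top\to M\Pi M$. Expanding the square therefore gives
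\[
\tr(M\Pi)-\ip U{\hat VU^\circ}\simeq\tfrac12\ip{U-TU^\circ}{N(U-TU^\circ)}\ge2c\,|U-TU^\circ|^2 .
\]

Next, convexity of $\hat J'$ gives
\[
\Theta_\varepsilon(x)-\Theta_0(x)\ge\varepsilon\big(\hat J'(y^\circ)-\hat J'(y')\big)+\varepsilon\big(\ip\Delta{TVF^\circ}-\ip U{\gamma'}\big).
\]
Write $\gamma'=B\gamma+\gamma''$, with $B$ deterministic and $\gamma''$ independent of $\gamma$. Then $B\hat Q\simeq\Delta F^{\circ\top}$, and so $U^\circ\gamma'^\top\simeq V\hat QB^\top\simeq VF^\circ\Delta^\top$. Thus $\ip\Delta{TVF^\circ}\simeq\ip{TU^\circ}{\gamma'}$. Up to $\oP$, the last term of the display is therefore $-\varepsilon\ip{U-TU^\circ}{\gamma'}$, which is at least $-c|U-TU^\circ|^2-C\varepsilon^2$ w.h.p. This proves \eqref{eq:master}.

The infimum in \eqref{eq:master} is nonnegative. Taking $\varepsilon=0$ gives $\E P(\cS)=\Phi_d+o(1)$, together with random points $x'\in\cS$ such that
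\begin{equation}\label{eq:flat}
J(x')\simeq J(x^\circ),\qquad U(x')\simeq TU^\circ .
\end{equation}

\emph{Step 2: a second fixed point, primal half.} Let $\bar x=(x^\circ+x')/2$ and $\bar T=(I+T)/2=\frac12(\hat V^{-1}+M)\hat V$, which is invertible. Define $\bar\theta$ by keeping $\hat Q,\hat a$ and replacing $a,Q,V,\hat V$ by
\[
\bar a=\tfrac12(a+a'),\qquad\bar TQ\bar T^\top,\qquad\bar TV,\qquad\hat V\bar T^{-1}=2(\hat V^{-1}+M)^{-1}.
\]
The second and fourth of these are positive definite. We check the third below; it does not enter $\cE_{\bar\theta}$. Up to a term independent of $x$,
\[
\cE_{\bar\theta}(x)=\big(J(x)-J(x^\circ)\big)+\tfrac12\ip{U(x)-\bar TU^\circ}{\hat V\bar T^{-1}(U(x)-\bar TU^\circ)}+\pi(\sa(x)-\bar a).
\]
The three terms are nonnegative. By \eqref{eq:flat} and convexity of $J$, they are all $\oP$ at $\bar x$. Strong convexity gives $x_{\bar\theta}\simeq\bar x$. Hence $U(x_{\bar\theta})\simeq\bar TU^\circ$ and $\sa(x_{\bar\theta})\simeq\bar a$, so the first line of \eqref{eq:fp} holds for $\bar\theta$.

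Moreover, $U(x_{\bar\theta})$ is the gradient of the convex function $\gamma\mapsto-\min\cE_{\bar\theta}$. By Stein's lemma, $\E[U_k(x_{\bar\theta})\gamma_k^\top]\hat Q_k^{-1}$ is $1/d$ times a sum of diagonal $L\times L$ blocks of the expected Hessian of this function. Its limit $\bar T_kV_k$ is therefore symmetric and positive semidefinite. It is also invertible, so $\bar\theta$ is a parameter.

\emph{Step 3: dual half.} Use $\bar T\zeta$ as the field in $\hat\cE_{\bar\theta}$. Up to a term independent of $y$,
\[
\hat\cE_{\bar\theta}(y)=\tfrac12\hat J'(y)+\tfrac12\hat J(y)+\tfrac12\ip{F(y)-F^\circ}{\bar TV(F(y)-F^\circ)}+\hat\pi(\sha(y)-\hat a).
\]
The last three terms are minimal at $y^\circ$. For $y'=y_{\bar\theta}$, strong convexity thus gives
\begin{equation}\label{eq:dual}
c\,|y'-y^\circ|^2\le\hat J'(y^\circ)-\hat J'(y').
\end{equation}
The right side is at most $C|y'-y^\circ|$ w.h.p., because $y^\circ$ minimises $\hat J$ and $\hat J'-\hat J$ is linear with bounded norm. So $y'$ is bounded in probability and may be used in \eqref{eq:master}. That inequality bounds the right side of \eqref{eq:dual} by $C\varepsilon+\oP$ for every small $\varepsilon>0$. Hence $y_{\bar\theta}\simeq y^\circ$. Since
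\[
F^\circ(\bar T\zeta)^\top\simeq\hat VQ\bar T^\top=(\hat V\bar T^{-1})(\bar TQ\bar T^\top),
\]
the second line of \eqref{eq:fp} holds for $\bar\theta$ as well.

By (A5), $\bar\theta=\theta$. Therefore $\bar x\simeq x_{\bar\theta}=x^\circ$, that is, $x'\simeq x^\circ$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:end}

\paragraph{The weights} Lemma~\ref{lem:near} with $\cS=\cX$ shows that $\E\inf_\cX\sup_\cY\cL\ge\Phi_d-o(1)$. Its dual version shows that $\E\sup_\cY\inf_\cX\cL\le\Phi_d+o(1)$. Since $\cL$ has a saddle point on $\cX\times\cY$, we get $P(\cX)\simeq\Phi_d$.

Let $\phi$ be regular, let $\delta>0$, and put $\cS=\{x\in\cX:|\phi(x)-\E\phi(x^\circ)|\ge\delta\}$. We may ignore those $d$ for which $\cS$ is empty. By concentration, $\dist(x^\circ,\cS)\ge c\delta$ w.h.p. Lemma~\ref{lem:near} then forces $\liminf(\E P(\cS)-\Phi_d)>0$, so $P(\cS)>P(\cX)$ w.h.p. In other words,
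\begin{equation}\label{eq:loc}
\phi(x)\simeq\E\phi(x^\circ)\quad\text{uniformly over the minimisers of }\ \sup_{y\in\cY}\cL(\cdot,y)\ \text{ on }\cX .
\end{equation}
Take $\phi=|\cdot|$ here and in the dual statement. W.h.p.\ both components of the saddle point have norm at most $\tau-1$, so by convexity it is a saddle point on the whole space. Hence $\mathcal R$ attains its minimum, and $\min\mathcal R/d=P(\cX)\simeq\Phi_d$.

A minimiser of $\mathcal R$ in $\cX$ also minimises $\sup_\cY\cL\le\mathcal R/d$, so it has norm at most $\tau-1$. The minimisers of $\mathcal R$ form a convex set that meets $\cX$, so all of them lie in $\cX$ and satisfy \eqref{eq:loc}. This proves the assertions on $W^\star$ and $b^\star$. It also shows that $U(x)U(x)^\top\simeq Q$ and $\sa(x)\simeq a$ at the minimisers.

\paragraph{The outputs} Let $\bar\ell(z)=\frac1d\sum_{k,\nu}\ell_k(\sqrt d\,z_{k,\nu})$. Let $\omega^\circ$ have columns $\omega_{k,\nu}/\sqrt d$, and put $z^\circ=\omega^\circ+VF^\circ$, which has the law of $H/\sqrt d$. Note that $\ip y{\omega^\circ}=[a,\sha(y)]-\ip y\zeta$.

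Suppose that, along a subsequence, some minimiser has $|\phi_2(Z^\star)-\E\phi_2(H)|\ge\delta$ with probability at least $\delta>0$. Let $\cS$ be the set of pairs $(x,z)$ with $x\in\cX$, $|z|\le C$ and
\[
|U(x)U(x)^\top-Q|+|\sa(x)-a|\le\delta_d,\qquad R(x)+\bar\ell(z)\le\Phi_d+\delta_d,\qquad|\phi_2(\sqrt d\,z)-\E\phi_2(H)|\ge\delta .
\]
Let $\cT=\{y:yy^\top\preceq(1+\delta_d)\hat Q\}$. If $C$ is large and $\delta_d\to0$ slowly, then $y^\circ\in\cT$ w.h.p., and with probability at least $\delta/2$ the set $\cS$ contains a pair $(x,z(x))$. On that event $\inf_\cS\sup_\cT\ip y{z-z(x)}=0$, so by concentration the mean of this variable is $o(1)$. Theorem~\ref{th:gordon}, with $\psi=\ip yz-[\sa(x),\sha(y)]$, now provides random $(x,z)\in\cS$ with
\[
\sup_{y\in\cT}\ip y{z-\omega^\circ}\le\ip{U(x)}\gamma+\oP .
\]
On $\cS$, the inequality $\cE_\theta(x)\ge\cE_\theta(x^\circ)$ reads $\ip{U(x)}\gamma\le R(x)-R(x^\circ)+\ip{U^\circ}\gamma+\oP$. Inserting $R(x)\le\Phi-\bar\ell(z)+\oP$ and the definition of $\Phi$, we obtain
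\begin{equation}\label{eq:gaps}
\sup_{y\in\cT}\ip{y-y^\circ}{z-\omega^\circ}+\Big(\bar\ell(z)+\hat R(y^\circ)+\ip{y^\circ}z\Big)\le\oP .
\end{equation}
The first term is nonnegative w.h.p., and the second is nonnegative by Fenchel's inequality. So both are $\oP$.

We use the first term first. Write $z-\omega^\circ=(V+D)y^\circ+z^\perp$, where $z^\perp y^{\circ\top}=0$ and the $D_k$ are $L\times L$ matrices. They are bounded w.h.p.\ because $y^\circ y^{\circ\top}\simeq\hat Q\succ0$. For a large constant $C_1$ and small $\varepsilon>0$, the point $y=(1-C_1\varepsilon^2)y^\circ+\varepsilon z^\perp$ satisfies $yy^\top\preceq y^\circ y^{\circ\top}$ w.h.p., so it lies in $\cT$. Then \eqref{eq:gaps} gives $\varepsilon|z^\perp|^2\le C\varepsilon^2+\oP$. Hence
\[
z\simeq z^\circ+Dy^\circ .
\]

It remains to show that $D\simeq0$. If not, we can choose a sequence of realisations along which $y^\circ$ is bounded, the above errors tend to $0$, some $D_k$ tends to a limit $D_\infty\ne0$, and the empirical law of $(\omega_{k,\nu})_\nu$ tends to $\mathcal N(m_k+b,Q_k)$. Regard $h_k$ and $f_k$ as Lipschitz functions of $\omega$. The empirical law of $(\omega_{k,\nu},\sqrt d\,z_{k,\nu})_\nu$ tends to the law of $(\omega,h_k+D_\infty f_k)$. The second term of \eqref{eq:gaps} is at least $n_k/d$ times the empirical mean of
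\[
e(\omega,u)=\ell_k(u)+\ell_k^*(-f_k(\omega))+\ip{f_k(\omega)}u ,
\]
a nonnegative lower semicontinuous function. By the portmanteau theorem, $e(\omega,h_k+D_\infty f_k)=0$ for almost every $\omega$, and by semicontinuity for every $\omega$. Thus $h_k+D_\infty f_k$ lies in $\partial\ell_k^*(-f_k)$, and so does $h_k$.

Let $s$ be a point where $\ell_k^*$ is differentiable. At $\omega=\nabla\ell_k^*(s)+V_ks$ we have $f_k=-s$, and the subdifferential is a single point, so $D_\infty s=0$. Now $\dom\ell_k^*$ has nonempty interior: otherwise $\ip v{f_k}$ would be constant for some $v\ne0$, and \eqref{eq:sp} would give $v^\top\hat V_k=0$. So these points $s$ span $\R^L$, and $D_\infty=0$, a contradiction.

We conclude that $z\simeq z^\circ$. Then $\phi_2(\sqrt d\,z)\simeq\phi_2(\sqrt d\,z^\circ)\simeq\E\phi_2(H)$, which contradicts $(x,z)\in\cS$. This completes the proof.\qed

\subsection{On the assumptions and the original statement}\label{app:remarks}

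\paragraph{Corrections} Our $G$ is the tensor proximal of \cite{L}, written as a minimisation. The statement above departs from the printed one in four places.
\begin{enumerate}[noitemsep]
\item The mean term of $G$ carries a factor $\sqrt d$, as it does in Appendix~B of \cite{L}.
\item The matrix $Z^\star$ includes the bias, as $h_k$ does, and the columns of $H$ are independent copies.
\item In the equations for $V_k$ and $\hat V_k$, the inverse square roots stand on the right. By Stein's lemma, this gives the averaged Jacobians used in Appendix~A of \cite{L}.
\item The bias equation is $\sum_k\rho_k\E f_k=0$, rather than $\sum_k\rho_kV_k\E f_k=0$. The two agree when the $V_k$ coincide. In general the first is the right one: for a differentiable loss, optimality in $b$ reads $\sum_\nu\nabla\ell_{k(\nu)}(Z^\star_\nu)=0$, and $\nabla\ell_k(h_k)=-f_k$.
\end{enumerate}

\paragraph{Uniformity in the dimension} The hypotheses of \cite{L} on the means, the covariances and the fixed point are read here uniformly in $d$. In particular, positive definiteness of the covariances for each $d$ separately is not enough. Take least squares with labels $\pm1$, $r=0$, $\mu_k=0$, $\Sigma_k=I_d$ and $\alpha>1$. The first weight $W_1^\star$ has a nondegenerate Gaussian limit. Changing the first variance to $1/d$ leaves \eqref{eq:sp} unchanged and multiplies that weight by $\sqrt d$, so the observable $W_1^\star/\sqrt d$ no longer concentrates.

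\paragraph{Positive definite parameters} The matrices $Q_k$, $\hat Q_k$ and $V_k$ are inverted in the statement of \cite{L}, and $\hat V_k$ is inverted in its proof. We have made their invertibility explicit, and we ask for uniqueness only among such parameters. For the ridge penalty with the cross-entropy or the one-hot square loss, the direction $(1,\dots,1)$ is redundant and these inverses do not all exist when $L=K$. The columns of $W^\star$ are then orthogonal to that direction, and one uses Theorem~\ref{th:main} on its orthogonal complement, with $L=K-1$.

\end{document}
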